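# Beyond Saturation: Minimax Offline Alignment via Capped Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for offline preference optimization grow exponentially with the reward range $R$. The bound of Rashidinejad and Tian (2024) for POWER carries a factor $e^{2R}$, and some exponential factor has been conjectured to be unavoidable offline. We determine when this is so.

Suppose both responses in a comparison come from one policy that can be sampled or fitted. We introduce CAPS, a selection rule whose suboptimality is at most of order
$$\min\Big\{e^{R/2}\sqrt{Cd/N},\ \ R\,(C^2d/N)^{1/3}\Big\},$$
where $N$ is the sample size, $d$ is the log-size of the reward class, and $C$ bounds single-policy concentrability. Its sample complexity is polynomial in $R$, whereas POWER provably needs $\Omega(e^R)$ samples in the same setting. A refined form of the bound is minimax optimal in $N$, $d$, $C$ and $R$ jointly, up to a universal constant.

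For arbitrary comparison data, we improve the factor $e^{2R}$ in the POWER guarantee to $e^{R/2}$ and prove that no learner does better.

## 1 Introduction

Language models are commonly aligned by fitting a reward to human comparisons and then optimizing it (Christiano et al., 2017). The optimization can exploit errors in the fitted reward, a failure known as reward hacking (Gao et al., 2023). The usual theoretical safeguard is a guarantee that the learned policy competes with every policy the data cover. Theorem 1 of Rashidinejad and Tian (2024) provides one for their method POWER under general function approximation.

Such guarantees deteriorate quickly when some responses are much better than others. The Bradley–Terry link *saturates*: a lopsided comparison reveals which response wins, but almost nothing about the margin. Existing analyses estimate these margins, so their bounds are exponential in $R$ (Table 1). Chen et al. (2025) avoid this cost by collecting new comparisons online. For a fixed dataset, Barla et al. (2026) record the conjecture that it cannot be avoided.

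This paper determines the statistical price of saturation for the expected reward. We obtain the following results.

**Saturation defeats robust rewards.** We give a five-response problem, with a known data policy and concentrability 2, on which POWER has constant suboptimality until $N$ is of order $e^R$. This holds for every pessimism weight (Proposition 2).

**CAPS removes the exponential.** Suppose both responses come from a common policy that can be sampled or fitted. Then $O(R^3C^2d/\varepsilon^3)$ comparisons suffice for accuracy $\varepsilon$, for any reward class (Theorem 1). To our knowledge, this is the first offline Bradley–Terry guarantee on expected reward under single-policy concentrability that is polynomial in $R$. The exponential returns if we drop the common policy, the access to it, or the density-ratio form of coverage (Proposition 1).

**CAPS is minimax optimal.** We find the minimax rate up to a universal constant (Theorem 2). The familiar $N^{-1/2}$ rate begins only at $N\asymp de^{3R}/C$. Before that, the rate is $N^{-1/3}$ times a factor at most linear in $R$.

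**A sharp guarantee for arbitrary data.** Under the hypotheses of the POWER theorem, we reduce $e^{2R}$ to the optimal $e^{R/2}$ (Theorem 3). This also improves the factor $e^R$ of Zhan et al. (2023).

## 2 Background and Problem Formulation

### 2.1 Learning from Comparisons

**Contextual bandit model.** Prompts and responses lie in countable sets $\mathcal X$ and $\mathcal Y$. For a prompt distribution $\rho$, a reward $r$ and a policy $\pi$, let $J_r(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r(x,y)]$. Performance is measured by $J=J_{r^\star}$, where $r^\star$ is the true reward.

**Preference data.** We observe $N$ independent tuples $(x,y^0,y^1,l)$. Here $(x,y^0,y^1)\sim\mu$, and $l\in\{0,1\}$ follows $\mathbb P_{r^\star}$, where
$$\mathbb P_r(l=1\mid x,y^0,y^1)=\sigma(\Delta r),\qquad \Delta r=r(x,y^1)-r(x,y^0),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
Let $L_{\rm BT}(r)$ be the average negative log-likelihood of the labels. The following assumption holds throughout.

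**Assumption 1 (Bounded realizable class).** The class $\mathcal R$ contains $r^\star$, and its members take values in $[0,R]$ with $R\ge1$. It contains a $(1/N)$-net of finite size $\mathcal N$ in the supremum norm.

For a confidence level $\delta\in(0,1)$, put $\iota=\log(e\mathcal N/\delta)$. Section 4 also uses the standard sampling model of Huang et al. (2024) and Barla et al. (2026).

**Assumption 2 (Common data policy).** For some policy $\pi_D$, we have $\mu(x,y^0,y^1)=\rho(x)\pi_D(y^0|x)\pi_D(y^1|x)$.

**Coverage.** The *density coefficient* of $\pi$ is
$$\mathcal C^\pi=\mathbb E_{x\sim\rho}\sum_y\frac{\pi(y|x)^2}{\pi_D(y|x)}.$$
Given a baseline policy $\pi'$, write $G_r(\pi)=J_r(\pi)-J_r(\pi')$. The *class coefficient* $C^\pi_\mu=C^\pi_\mu(\mathcal R,\pi')$ of Zhan et al. (2023) is the least $c\ge0$ such that
$$G_{r^\star}(\pi)-G_r(\pi)\le c\,\|\Delta r^\star-\Delta r\|_{L^2(\mu)}\quad\text{for all }r\in\mathcal R.$$
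Under Assumption 2 with $\pi'=\pi_D$, Cauchy–Schwarz gives $(C^\pi_\mu)^2\le\mathcal C^\pi$.

### 2.2 Robust Reward Objectives

Let $H_w(\pi)=-\mathbb E_{x\sim\rho}\sum_y w(y)\pi(y|x)\log\pi(y|x)$ be the weighted entropy with weights $w\ge0$. POWER solves
$$\max_\pi\ \inf_{r\in\mathcal R}\ \Big\{L_{\rm BT}(r)+\eta\big(G_r(\pi)+\beta H_w(\pi)\big)\Big\}.\tag{1}$$
Its constrained counterpart is FREEHAND (Zhan et al., 2023), which we use with the following radius:
$$\max_\pi\ \inf_{r\in\widehat{\mathcal R}}G_r(\pi),\qquad \widehat{\mathcal R}=\Big\{r\in\mathcal R: L_{\rm BT}(r)\le\inf_{\mathcal R}L_{\rm BT}+3\iota/N\Big\}.\tag{2}$$

**Table 1.** Bounds on $J(\pi)-J(\hat\pi)$, omitting constants and entropy terms. The PEPO bound concerns the KL-regularized value and omits logarithms.

| Result | Setting | Bound |
|---|---|---|
| POWER (Rashidinejad and Tian, 2024) | any $\mu$ | $((C^\pi_\mu)^2+1)\,e^{2R}\sqrt{\iota/N}$ |
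| FREEHAND (Zhan et al., 2023) | arbitrary data policies | $C^\pi_\mu\, e^{R}\sqrt{\iota/N}$ |
| **Theorem 3** | any $\mu$ | $C^\pi_\mu\, e^{R/2}\sqrt{\iota/N}$ |
| $\chi$PO (Huang et al., 2024) | Assumption 2, known $\pi_D$ | $Re^{2R}\sqrt{\mathcal C^\pi\iota/N}$ |
| PEPO (Barla et al., 2026) | Assumption 2, tabular | $\mathrm{poly}(R)\,e^{R/2}\sqrt{\mathcal C^\pi\lvert\mathcal X\rvert\lvert\mathcal Y\rvert^2/N}$ |
| **Theorem 1** | Assumption 2, sampled or fitted $\pi_D$ | $\min\{e^{R/2}\sqrt{\mathcal C^\pi\iota/N},\ R((\mathcal C^\pi)^2\iota/N)^{1/3}\}$ |

## 3 Saturation in Preference Optimization

We separate failures that affect every learner from failures of particular objectives.

### 3.1 Saturation That No Learner Can Overcome

**Proposition 1 (Unavoidable saturation).** *Let $R\ge1$ and $C\ge2$, and let $d,N$ be positive integers. In each of the following two settings there is a problem with known $\rho,\mu$ and $|\mathcal R|=2^d$ on which every learner, for some $r^\star\in\mathcal R$ and an optimal policy $\pi$, has*
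$$\mathbb E[J(\pi)-J(\hat\pi)]\gtrsim\min\big\{1,\ e^{R/2}\sqrt{Cd/N}\big\}.$$

*(I) The responses come from two different policies, $y^0\sim\pi'$ and $y^1\sim\pi_D$. Both $\mathcal C^\pi\le C$ and $(C^\pi_\mu)^2\le C$ hold.*

*(II) Assumption 2 holds, $\pi'=\pi_D$, and $(C_\mu^\pi)^2\le C$.*

*There is also a third obstruction.*

*(III) Suppose Assumption 2 holds, but the learner sees $\pi_D$ only through the dataset. There are a known $\rho$ and a known class with $|\mathcal R|=2$ such that every learner, for some $r^\star$, $\pi_D$ and $\pi$ with $\mathcal C^\pi\le4$, has*
$$\mathbb E[J(\pi)-J(\hat\pi)]\gtrsim\min\big\{1,\ e^{R/2}/\sqrt N\big\}.$$

The proof is in Appendix D.2. The three parts explain the three hypotheses of Section 4: a common data policy, coverage measured by density ratios, and some access to the data policy.

### 3.2 Saturation That Defeats Robust Rewards

Objectives (1) and (2) can fail even when all three hypotheses hold.

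**Proposition 2 (Failure of robust rewards).** *Let $R\ge15$ and $N\le e^{R-13}$. There is a problem with one prompt, five responses and $|\mathcal R|=3$, satisfying Assumption 2, and a policy $\pi$ with $\mathcal C^\pi=2$, for which the following holds. Take $\pi'=\pi_D$, $w\equiv1$, any $\eta>0$ and any $\beta\in[0,1/10]$. Then, for some $r^\star\in\mathcal R$, the solution of (1) has $J(\pi)-J(\hat\pi)\ge1/12$ with probability at least $1/6$. The same holds for (2).*

We prove this in Appendix D.3. Both objectives value a policy by its margin over the baseline, and saturation hides that margin. They then favor unobserved responses that do well under whichever reward model looks worst.

## 4 Against Saturation: Capped Scores

### 4.1 CAPS: Capped Projection Sampling

A learner can choose well without knowing large margins, provided it can compare the leading candidates with one another. The following rule uses this observation.

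> **Algorithm 1 (CAPS).** The inputs are a proposal policy $\pi'$ and an integer $M\ge1$.
>
> *Training.* Find $\hat r\in\mathcal R$ with $L_{\rm BT}(\hat r)\le\inf_{\mathcal R}L_{\rm BT}+1/N$.
>
> *Responding to a prompt $x$.*
> 1. Draw an anchor $y_0$ and candidates $y_1,\dots,y_M$ independently from $\pi'(\cdot|x)$.
> 2. Compute the scores $\hat s_j=\min\{\hat r(x,y_j)-\hat r(x,y_0),\,c_j\}$, where
> $$c_j=\begin{cases}+\infty,& j\le M^{2/3},\\ 2\log(M/j),& j>M^{2/3}.\end{cases}$$
> 3. Put $\hat p_j=(\hat s_j-\lambda)_+$, using the least $\lambda\ge0$ for which $\sum_j\hat p_j\le1$.
> 4. Return $y_j$ with probability $\hat p_j$, and return $y_0$ with the remaining probability.

Write $\hat\pi_{\rm CAPS}$ for the resulting policy. Step 3 is a sparsemax projection (Martins and Astudillo, 2016), and Huang et al. (2025) use such a threshold for $\chi^2$-regularized selection. The anchor, the caps and the analysis in terms of comparison probabilities are new here.

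To see why the caps take this form, note that a margin of size $t$ is learned with squared error about $e^t\iota/N$. A capped candidate therefore contributes about $(M/j)^2\iota/N$ to the error. The uncapped candidates compete only when their scores are within one of each other, where the link does not saturate. They are charged once per pair. Both totals are of order $M^{4/3}\iota/N$, up to a factor linear in $R$.

### 4.2 Finite-Sample Guarantees and Benefits of CAPS

Define
$$\Lambda_M=\int_0^R\min\{e^{t/2},M^{1/3}\}\,dt,\qquad \zeta(\pi')=\mathbb E_{x\sim\rho}\sum_y\Big(\sqrt{\pi'(y|x)}-\sqrt{\pi_D(y|x)}\Big)^2 .$$

**Theorem 1 (Finite-sample guarantee for CAPS).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $M$, all proposals $\pi'$ and all policies $\pi$,*
$$J(\pi)-J(\hat\pi_{\rm CAPS})\lesssim\Lambda_M\left[\frac{\mathcal C^\pi}{M}+M\Big(\frac\iota N+\zeta(\pi')\Big)\right].\tag{3}$$
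*In particular, let $\pi'=\pi_D$, $C\ge1$, $N\ge\iota$ and $M=\lceil\sqrt{CN/\iota}\,\rceil$. Then every $\pi$ with $\mathcal C^\pi\le C$ satisfies*
$$J(\pi)-J(\hat\pi_{\rm CAPS})\lesssim\min\left\{e^{R/2}\sqrt{\frac{C\iota}N},\ \ R\Big(\frac{C^2\iota}{N}\Big)^{1/3}\right\}.\tag{4}$$

Appendix E contains the proof. We draw three consequences.

**Polynomial sample complexity.** Accuracy $\varepsilon$ is reached once $N\gtrsim R^3C^2\iota/\varepsilon^3$. No convexity of $\mathcal R$ is needed. On the problem of Proposition 2, CAPS reaches any fixed accuracy and confidence with $O(R^3)$ comparisons.

**Data from another model.** The policy $\pi_D$ need not be the learner's initial model. Suppose it belongs to a finite class $\mathcal P$. Fitting $\pi'\in\mathcal P$ by maximum likelihood on the pairs $(x,y^0)$ gives $\zeta(\pi')\le2\log(|\mathcal P|/\delta)/N$ with probability at least $1-\delta$. Thus (4) holds with probability at least $1-2\delta$ after $\iota$ is replaced by $\iota+\log|\mathcal P|$.

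In the tabular case, empirical frequencies give $\mathbb E\,\zeta(\pi')\le2|\mathcal X||\mathcal Y|/N$. The exponential is then avoidable with no prior knowledge of $\pi_D$. Appendix E.4 proves both estimates.

**Unknown coverage.** The choice $M=\lceil\sqrt{N/\iota}\,\rceil$ does not use $C$. With $\pi'=\pi_D$, it gives the bound $\mathcal C^\pi\min\{e^{R/2}\sqrt{\iota/N},\,R(\iota/N)^{1/3}\}$ for all $\pi$ at once.

### 4.3 CAPS Is Minimax Optimal

Under Assumption 2, define
$$\mathfrak M=\sup_{\mathcal X,\mathcal Y,\rho,\pi_D,\ |\mathcal R|\le2^d}\ \ \inf_{\hat\pi}\ \ \sup_{r^\star\in\mathcal R,\ \mathcal C^\pi\le C}\ \mathbb E[J(\pi)-J(\hat\pi)].$$
The learner may depend on everything in the outer supremum.

**Theorem 2 (Minimax rate).** *Let $R\ge1$ and $C\ge2$, and let $d,N$ be positive integers. If $N\ge dC\min\{C,e^R\}$, then*
$$\mathfrak M\asymp\int_0^R\min\left\{\sqrt{\frac{Cde^t}{N}},\ \Big(\frac{C^2d}N\Big)^{1/3}\right\}dt,\tag{5}$$
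*and CAPS attains this rate. Equivalently, with $R_0=\frac13\log(CN/d)$,*
$$\mathfrak M\asymp\begin{cases}e^{R/2}\sqrt{Cd/N},&R\le R_0,\\[2pt] (1+R-R_0)\,(C^2d/N)^{1/3},&R>R_0.\end{cases}$$
*If $N<dC\min\{C,e^R\}$, then $\mathfrak M\gtrsim1$. The lower bounds hold even when $\pi$ is required to be optimal for $r^\star$.*

The proof is in Appendix F. The two terms in (5) correspond to two ways of ranking a pair of rare good responses. Comparisons with ordinary responses are frequent but saturated. Direct comparisons are informative but rare.

## 5 Arbitrary Data: Sharp Guarantees for Robust Rewards

We now drop Assumption 2 and return to the setting of the POWER theorem.

**Theorem 3 (Sharp guarantees for robust rewards).** *Under Assumption 1, for any $\mu$ and any baseline $\pi'$, the following hold with probability at least $1-\delta$, simultaneously for all $\pi$.*

1. *Any solution of (1) with $\eta=e^{-R/2}\sqrt{\iota/N}$ and $\beta\ge0$ satisfies*
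$$J(\pi)-J(\hat\pi)\le13\big((C_\mu^\pi)^2+1\big)e^{R/2}\sqrt{\iota/N}+\beta H_w(\hat\pi).$$
2. *Any solution of (2) satisfies*
$$J(\pi)-J(\hat\pi)\le18\,C_\mu^\pi\,e^{R/2}\sqrt{\iota/N}.$$

By Proposition 1(I), the second bound is optimal up to a constant whenever it is at most one and the permitted coefficient is at least $\sqrt2$. The proof, in Appendix G, follows Zhan et al. (2023) and Liu et al. (2024). The gain comes from converting Hellinger distance to reward error directly, without passing through total variation.

**Remark 1.** Rashidinejad and Tian state their entropy term at the comparator. Entropy is a bonus in (1), so our argument evaluates it at $\hat\pi$. Their uniform bound on $H_w$ for $w(y)=1/|y|$ covers both cases, and the term vanishes for $\beta=0$.

## 6 Discussion

Whether offline alignment costs exponentially many samples in $R$ depends on how the comparisons were collected. For arbitrary data the optimal factor is $e^{R/2}$. For comparisons between two draws from one accessible policy, polynomially many samples suffice, and (5) is the exact rate.

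Our results are theoretical, and we have not evaluated CAPS on language models. The rule draws about $\sqrt{CN/\iota}$ responses per prompt, and its optimal tuning uses $C$. We leave open whether (5) can be attained for all $C$ at once, or by a single-step policy objective.

## A Additional Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\operatorname{len}$ denotes the length of an interval.

Let $D_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le2$. We use two standard facts (Tsybakov, 2009): $D_H^2$ is subadditive over product measures, and $\mathrm{TV}\le D_H$. Define
$$\mathsf h(a,b)=D_H^2\big(\mathrm{Ber}(\sigma(a)),\mathrm{Ber}(\sigma(b))\big),\qquad I(a,b)=\Big|\int_a^be^{-|t|/2}dt\Big|,\qquad \mathcal E_\mu(r)=\mathbb E_\mu\,\mathsf h(\Delta r^\star,\Delta r).$$

## B Related Work

### B.1 Theory of Offline Preference Optimization

Zhu et al. (2023) analyze pessimism for linear rewards, and Zhan et al. (2023) treat general classes. Liu et al. (2024) and Rashidinejad and Tian (2024) study penalized objectives, while Huang et al. (2024) use $\chi^2$-regularization. All these bounds are exponential in $R$. The lower bounds of Zhan et al. concern coverage and sample size.

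Barla et al. (2026) obtain the exponent $R/2$ in the tabular case, with further polynomial factors. Theorem 3 obtains it for general classes without those factors. Ren and Xie (2026) study horizon dependence and leave the link constants in their bound.

### B.2 Inference-Time Selection

The closest algorithm to CAPS is InferenceTimePessimism (Huang et al., 2025). Its guarantee is in terms of squared reward error, which comparisons control only at exponential cost. That paper also finds a cube-root rate, as a limitation of Best-of-$N$. The cube-root rate in Theorem 2 applies to every learner.

Sriraman and Block (2026) also observe the exponential cost of estimating rewards, and they analyze selection through pairwise errors. They bound win-rate regret in terms of the probability of misranking a pair. We keep expected reward as the objective and use an error that maximum likelihood controls, even in the presence of near ties.

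### B.3 Avoiding Saturation Online

Faury et al. (2020) use the local curvature of the link to sharpen logistic bandit bounds. Chen et al. (2025) obtain polynomial dependence on $R$ by adaptively choosing which responses to compare. We share their aim of relying on unsaturated comparisons, but find these comparisons in a fixed dataset.

## C Auxiliary Lemmas

**Lemma 1 (Geometry of the link).** *For all real $a,b$, we have $\frac15I(a,b)\le\sqrt{\mathsf h(a,b)}\le\frac12I(a,b)$.*

*Proof.* The point $(\sqrt{\sigma(-t)},\sqrt{\sigma(t)})$ lies on the unit circle at angle $\vartheta(t)=\arctan e^{t/2}\in(0,\pi/2)$. Moreover,
$$\vartheta'(t)=\frac1{4\cosh(t/2)}\in\Big[\tfrac14e^{-|t|/2},\ \tfrac12e^{-|t|/2}\Big].$$
The quantity $\sqrt{\mathsf h(a,b)}$ is the length of the chord between two such points. On a quarter circle, the ratio of chord to arc lies in $[0.9,1]$. ∎

**Lemma 2 (Likelihood concentration).** *With probability at least $1-\delta$, every $r\in\mathcal R$ satisfies*
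$$\mathcal E_\mu(r)\le2\big(L_{\rm BT}(r)-L_{\rm BT}(r^\star)\big)+6\iota/N.$$

*Proof.* This is the standard argument of Zhang (2006). For fixed $r'$,
$$\mathbb E\exp\Big(-\tfrac N2\big(L_{\rm BT}(r')-L_{\rm BT}(r^\star)\big)\Big)=\big(1-\mathcal E_\mu(r')/2\big)^N\le e^{-N\mathcal E_\mu(r')/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $r'$ in the net satisfies
$$\mathcal E_\mu(r')\le L_{\rm BT}(r')-L_{\rm BT}(r^\star)+\tfrac2N\log(\mathcal N/\delta).\tag{6}$$
Now let $\|r-r'\|_\infty\le1/N$. Then $L_{\rm BT}(r')\le L_{\rm BT}(r)+2/N$, and Lemma 1 gives $\mathsf h(\Delta r,\Delta r')\le N^{-2}$. Hence $\mathcal E_\mu(r)\le2\mathcal E_\mu(r')+2N^{-2}$. Substituting (6) proves the claim. ∎

## D Proofs for Saturation

We first build a family of instances that serves both Proposition 1 and Theorem 2. The arguments use the methods of Assouad and Le Cam (Tsybakov, 2009).

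### D.1 A Family of Hard Instances

Fix $p\in(0,1/8]$ and $\gamma\in(0,R]$, and put $q=2p/C\le1/8$. The responses are $a,b,o$. The prompts are $0,1,\dots,d$, with $\rho(0)=1-p$ and $\rho(i)=p/d$ for $i\ge1$. At prompt $0$, all rewards vanish and all policies defined below play $o$.

For $v\in\{a,b\}^d$ and $i\ge1$, let $\bar v_i$ be the other element of $\{a,b\}$, and set
$$r_v(i,v_i)=R,\qquad r_v(i,\bar v_i)=R-\gamma,\qquad r_v(i,o)=0.$$
The policy $\pi_v$ that plays $v_i$ at prompt $i$ is optimal for $r_v$.

Let $\pi^{\rm sym}$ give probabilities $(q,q,1-2q)$ to $(a,b,o)$ at each $i\ge1$. When $\pi_D=\pi^{\rm sym}$,
$$\mathcal C^{\pi_v}=1-p+p/q\le C.\tag{7}$$

**Lemma 3.** *Suppose that whenever $v$ and $v'$ differ in one coordinate, the laws of a single sample satisfy $ND_H^2\le1/4$. Then every learner has $\mathbb E_v[J(\pi_v)-J(\hat\pi)]\ge p\gamma/4$ for some $v$.*

*Proof.* The suboptimality under $v$ is at least $\frac{p\gamma}d\sum_i(1-\hat\pi(v_i|i))$. Let $v,v'$ differ only at $i$, with $v_i=a$. The two dataset laws have $\mathrm{TV}\le1/2$, so
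$$\mathbb E_v[1-\hat\pi(a|i)]+\mathbb E_{v'}[1-\hat\pi(b|i)]\ge1-\mathbb E_v\hat\pi(a|i)+\mathbb E_{v'}\hat\pi(a|i)\ge\tfrac12 .$$
Average over $v$ and sum over $i$. ∎

### D.2 Proof of Proposition 1

**Parts (I) and (II).** Take $\gamma=1$ and $p=\frac18\min\{1,\sqrt{Cde^{R-1}/N}\}$. Let $v,v'$ differ in $k\ge1$ coordinates.

For (I), let $\pi'$ always play $o$, and let $\pi_D=\pi^{\rm sym}$. Then (7) holds, and
$$G_{r_v}(\pi_v)-G_{r_{v'}}(\pi_v)=\frac{pk}d,\qquad\|\Delta r_v-\Delta r_{v'}\|^2_{L^2(\mu)}=2q\,\frac{pk}d.$$
Thus $(C_\mu^{\pi_v})^2\le p/(2q)\le C$.

For (II), let $\pi'=\pi_D$ give probabilities $(q,0,1-q)$ to $(a,b,o)$. The first quantity above is now at most $(1+q)pk/d$, and the second equals $2q(1-q)pk/d$. Since $q\le1/8$, we get $(C_\mu^{\pi_v})^2\le p/q\le C$.

In both cases, changing one coordinate of $v$ affects a sample with probability at most $2qp/d$. Lemma 1 gives $\mathsf h(R,R-1)\le e^{-(R-1)}$. Therefore
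$$ND_H^2\le\frac{4Np^2e^{-(R-1)}}{Cd}\le\frac1{16},$$
and Lemma 3 applies.

**Part (III).** Let $\rho$ be uniform on $10N^2$ prompts, and put $\gamma=\frac1{20}\min\{1,\sqrt{e^R/N}\}$. There are two worlds $v\in\{a,b\}$. In world $v$, the responses $(v,\bar v,o)$ have rewards $(R,R-\gamma,0)$ at every prompt.

We choose the data policy at random. Independently for each prompt, draw
$$(z_x,u_x)=\begin{cases}(v,\ 1/4)&\text{with probability }8/15,\\(v,\ 1)&\text{with probability }1/15,\\(\bar v,\ 1/2)&\text{with probability }6/15.\end{cases}$$
Let $\pi_D(\cdot|x)$ play $z_x$ with probability $u_x$ and $o$ otherwise. The policy $\pi$ that plays $z_x$ has $\mathcal C^\pi\le4$ and $\mathbb EJ(\pi)=R-\frac25\gamma$.

In both worlds, and for each $z\in\{a,b\}$,
$$\mathbb E[u_x\mathbf 1\{z_x=z\}]=\tfrac15,\qquad\mathbb E[u_x^2\mathbf 1\{z_x=z\}]=\tfrac1{10}.$$
These moments determine the law of a response pair. So, given $N$ distinct prompts, the pairs are independent and have the same law in both worlds.

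The responses $a$ and $b$ are never compared with each other. Each labeled sample therefore contributes at most $\mathsf h(R,R-\gamma)\le\frac14\gamma^2e^{-(R-1)}$ to $D_H^2$. The conditional total variation is thus at most $\sqrt e/40\le1/20$. A repeated prompt has probability at most $1/20$. Hence the two dataset laws, averaged over $\pi_D$, have $\mathrm{TV}\le1/10$.

In world $v$, we have $J(\hat\pi)\le R-\gamma\,\mathbb E_x[1-\hat\pi(v|x)]$. As in Lemma 3, the average of $\mathbb EJ(\hat\pi)$ over the two worlds is at most $R-\frac9{20}\gamma$. The average suboptimality is therefore at least $\gamma/20$, and some fixed $v$ and $\pi_D$ attain this. ∎

### D.3 Proof of Proposition 2

**Instance.** The responses are $a,o,u_1,u_2,u_3$. The policy $\pi_D=\pi'$ is uniform on $\{a,o\}$, and $\pi$ plays $a$. For $k=1,2,3$, let $g_k=R+5-6k$ and set
$$r_k(a)=g_k,\qquad r_k(o)=0,\qquad r_k(u_k)=g_k-2,\qquad r_k(u_j)=g_k+1\quad(j\ne k).$$
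Write $\mathrm{adv}_k(\tilde\pi)=J_{r_k}(\tilde\pi)-g_k$. Every policy $\tilde\pi$ satisfies $\sum_k\mathrm{adv}_k(\tilde\pi)\le0$.

Couple the three datasets by using the same response pairs and the same uniform variables to generate the labels. With probability at least $1-\frac N2e^{-g_3}\ge\frac12$, the response $o$ never beats $a$ in any of them. The datasets then coincide. We work on this event.

**Objective (1).** Divided by $\eta$, the objective at $\tilde\pi$ is
$$\min_k\{B_k+\mathrm{adv}_k(\tilde\pi)\}+\beta H_w(\tilde\pi),\qquad B_k=L_{\rm BT}(r_k)/\eta+g_k/2.$$
Let $\phi$ be the fraction of samples that compare $a$ with $o$. For $k=1,2$,
$$B_{k+1}-B_k=b_k-3,\qquad b_k=\frac\phi\eta\int_{g_{k+1}}^{g_k}\sigma(-t)\,dt.$$
Since $\sigma(-t)\ge2\sigma(-t-6)$ for $t\ge0$, we have $b_2\ge2b_1$. So either $b_1\le2$ or $b_2\ge4$. In both cases $\max_kB_k\ge\min_kB_k+1$.

Let $k^+$ maximize $B_k$ and let $k^-$ minimize it. The policy that plays $u_{k^+}$ with probability $1/3$ and $a$ otherwise has objective at least $B_{k^-}+1/3$. Also $\beta H_w\le\frac1{10}\log5\le\frac16$. Hence the solution satisfies $\mathrm{adv}_{k^-}(\hat\pi)\ge1/6$.

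The three advantages sum to at most zero, so $\mathrm{adv}_k(\hat\pi)\le-1/12$ for some $k$. This holds on an event of probability at least $1/2$, so it holds for one fixed $k$ with probability at least $1/6$. Take $r^\star=r_k$.

**Objective (2).** On the same event, the three losses differ by at most $e^{-g_3}\le1/N$, so $\widehat{\mathcal R}=\mathcal R$. Repeat the argument with $B_k=g_k/2$ and $\beta=0$. ∎

## E Finite-Sample Analysis of CAPS

Section E.1 reduces Theorem 1 to two lemmas, which are proved in Sections E.2 and E.3. Throughout, write
$$\Lambda=\Lambda_M,\quad n=M^{2/3},\quad\tau=\log n,\quad A=\min\{e^{R/2},M^{1/3}\},\quad\Gamma=(R-\tau)_+ .$$
The integrand of $\Lambda$ is at least $1$. It equals $M^{1/3}$ for $t\ge\tau$, and it is at least $Ae^{-u/2}$ at $t=R-u$. Since $\int_0^1e^{-u/2}du\ge3/4$, we obtain
$$R\le\Lambda,\qquad\Gamma M^{1/3}\le\Lambda,\qquad A\le\tfrac43\Lambda.\tag{8}$$
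Note also that $0\le c_j<\tau$ for $j>n$.

### E.1 Proof of Theorem 1

We suppress $x$ when convenient. Define the true margins and true scores by
$$g(y)=r^\star(y)-r^\star(y_0),\qquad s_j=\min\{g(y_j),c_j\}.$$
Let $\mathcal K=\{p\in\mathbb R_+^M:\sum_jp_j\le1\}$ and
$$\Phi(s)=\max_{p\in\mathcal K}\Big\{\langle p,s\rangle-\tfrac12\|p\|_2^2\Big\}.$$
The maximizer $P(s)$ is the Euclidean projection of $s$ onto $\mathcal K$. It is given by Step 3 of the algorithm, so $\hat p=P(\hat s)$. Put
$$D=\langle P(s)-P(\hat s),\,s-\hat s\rangle.$$
Since $P(s)$ is feasible in the definition of $\Phi(\hat s)$,
$$\Phi(s)\le\Phi(\hat s)+\langle P(s),s-\hat s\rangle\le\langle\hat p,\hat s\rangle+\langle P(s),s-\hat s\rangle=\langle\hat p,s\rangle+D.$$
Because $g(y_j)\ge s_j$, it follows that
$$J(\hat\pi_{\rm CAPS})\ge J(\pi')+\mathbb E\Phi(s)-\mathbb ED.\tag{9}$$
The expectations here and below are over $x,y_0,\dots,y_M$, with $\hat r$ and $\pi'$ fixed.

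**Lemma 4 (Approximation).** *Fix $x$ and $y_0$. Let $\nu\ll\pi'(\cdot|x)$ be a nonnegative measure of total mass at most one, and let $\chi=\sum_y\nu(y)^2/\pi'(y|x)$. Then*
$$\mathbb E[\Phi(s)\mid x,y_0]\ge\sum_y\nu(y)g(y)_+-13\Lambda\chi/M.$$

**Lemma 5 (Stability).** *Let $\mu'=\rho\otimes\pi'\otimes\pi'$. Then $\mathbb ED\le3000\,M\Lambda\,\mathcal E_{\mu'}(\hat r)$.*

We may assume $\mathcal C^\pi<\infty$. Write $\zeta=\zeta(\pi')$ and $F=\{(x,y):\pi'(y|x)<\pi_D(y|x)/4\}$. Apply Lemma 4 with $\nu$ equal to $\pi(\cdot|x)$ restricted to the complement of $F$. Then $\mathbb E_x\chi\le4\mathcal C^\pi$.

On $F$ we have $\pi_D\le4(\sqrt{\pi_D}-\sqrt{\pi'})^2$. By Cauchy–Schwarz, the mass removed from $\pi$ is
$$(\rho\otimes\pi)(F)\le2\sqrt{\mathcal C^\pi\zeta}\le\mathcal C^\pi/M+M\zeta.$$
Using $g\le R\le\Lambda$, we obtain
$$\mathbb E\Phi(s)\ge J(\pi)-J(\pi')-\Lambda\big(53\,\mathcal C^\pi/M+M\zeta\big).\tag{10}$$

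Next, $\mu'\le2\mu+2(\sqrt{\mu'}-\sqrt\mu)^2$ pointwise. Since $\mathsf h\le2$ and $D_H^2(\mu',\mu)\le2\zeta$,
$$\mathcal E_{\mu'}(\hat r)\le2\mathcal E_\mu(\hat r)+8\zeta.$$
Combining this with (9), (10) and Lemma 5 gives the deterministic inequality
$$J(\pi)-J(\hat\pi_{\rm CAPS})\lesssim\Lambda\Big[\mathcal C^\pi/M+M\big(\mathcal E_\mu(\hat r)+\zeta\big)\Big].\tag{11}$$
On the event of Lemma 2, $\mathcal E_\mu(\hat r)\le8\iota/N$. This proves (3). Bound (4) follows from $\Lambda\le\min\{2e^{R/2},RM^{1/3}\}$. ∎

### E.2 Proof of Lemma 4

We construct a feasible vector and evaluate it one reward level at a time. For $t\in[0,R]$, let
$$k_t=\Big\lfloor\frac M{\min\{e^{t/2},M^{1/3}\}}\Big\rfloor\ge\frac{M}{2\min\{e^{t/2},M^{1/3}\}}.$$
The integer $k_t$ is nonincreasing in $t$, and $c_j\ge t$ for all $j\le k_t$.

Let $\omega=\nu/\pi'$, and give candidate $j$ the capacity $\alpha_j=2\omega(y_j)/\max\{j,k_R\}$. Visit the candidates with $s_j>0$ in decreasing order of $s_j$. Give each the smaller of its capacity and what remains of a unit mass, and give all other candidates zero. This defines $q\in\mathcal K$ with $q_j\le\alpha_j$.

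For $t\in(0,R]$,
$$\sum_jq_j\mathbf 1\{s_j\ge t\}=\min\Big\{1,\sum_j\alpha_j\mathbf 1\{s_j\ge t\}\Big\}\ge\min\{1,Z_t\},$$
where
$$Z_t=\frac2{k_t}\sum_{j\le k_t}\omega(y_j)\mathbf 1\{g(y_j)\ge t\}.$$
Put $u_t=\nu(g\ge t)\le1$. Conditionally on $x$ and $y_0$, we have $\mathbb EZ_t=2u_t$ and $\mathbb EZ_t^2\le4u_t^2+4\chi/k_t$. The inequality $\min\{1,z\}\ge z-z^2/4$ then gives
$$\mathbb E\min\{1,Z_t\}\ge2u_t-u_t^2-\chi/k_t\ge u_t-\chi/k_t.$$
Integrating over $t\in(0,R]$ yields
$$\mathbb E\langle q,s\rangle\ge\sum_y\nu(y)g(y)_+-2\Lambda\chi/M.$$
Finally, by (8),
$$\tfrac12\mathbb E\|q\|_2^2\le2\chi\sum_j\max\{j,k_R\}^{-2}\le\frac{4\chi}{k_R}\le\frac{8A\chi}M\le\frac{11\Lambda\chi}M.$$
Subtracting the last two displays proves the lemma. ∎

### E.3 Proof of Lemma 5

For $0\le i<j\le M$, let $W_{ij}$ be the interval with endpoints $\hat r(y_j)-\hat r(y_i)$ and $r^\star(y_j)-r^\star(y_i)$. Put $I_{ij}=\int_{W_{ij}}e^{-|t|/2}dt$. Each triple $(x,y_i,y_j)$ has law $\mu'$, so Lemma 1 gives
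$$\mathbb EI_{ij}^2\le25\,\mathcal E_{\mu'}(\hat r).\tag{12}$$

Let $\xi=s-\hat s$, and let $W_j\subseteq[-R,R]$ be the interval with endpoints $\hat s_j$ and $s_j$. It is either a single point or a subset of $W_{0j}$. Hence $\int_{W_j}e^{-|t|/2}dt\le I_{0j}$. Define
$$T_j=|\xi_j|\operatorname{len}\big(W_j\cap[0,\tau+1]\big),\qquad U_{ij}=|\xi_i-\xi_j|\operatorname{len}\big(W_{ij}\cap[-1,1]\big)\,\mathbf 1\{|\xi_i-\xi_j|\le8\Gamma\}.$$
We first prove the pointwise bound
$$D\le5\sum_{j=1}^MT_j+\frac12\sum_{1\le i<j\le n}U_{ij},\tag{13}$$
and then bound the two sums.

**Proof of (13).** For $\theta\in[0,1]$, let $s^\theta=\hat s+\theta\xi$. Let $\lambda$ be its threshold and $S=\{j:s_j^\theta>\lambda\}$ its active set. Every active score lies in $(\lambda,\lambda+1]$.

Either $\lambda=0$, or $\lambda=(\sum_{j\in S}s_j^\theta-1)/|S|>0$. Fixing $S$ and one of these alternatives imposes linear inequalities on $\theta$. So the continuous map $\theta\mapsto P(s^\theta)$ is affine on each of finitely many intervals. Consequently $D=\int_0^1Q(\theta)\,d\theta$, where
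$$Q(\theta)=\begin{cases}\displaystyle\sum_{j\in S}\xi_j^2,&\lambda=0,\\[10pt] \displaystyle\sum_{j\in S}\xi_j^2-\frac1{|S|}\Big(\sum_{j\in S}\xi_j\Big)^2=\frac1{|S|}\sum_{i<j,\ i,j\in S}(\xi_i-\xi_j)^2,&\lambda>0.\end{cases}$$

Where $\lambda\le\tau$, we have $Q(\theta)\le\sum_j\xi_j^2\,\mathbf 1\{0<s_j^\theta\le\tau+1\}$. The right side integrates to $\sum_jT_j$.

Where $\lambda>\tau$, every active index is at most $n$ and is therefore uncapped. If $|\xi_i-\xi_j|>8\Gamma$, then $\max\{|\xi_i|,|\xi_j|\}>4\Gamma$ and $(\xi_i-\xi_j)^2\le4\max\{\xi_i^2,\xi_j^2\}$. Each index belongs to fewer than $|S|$ active pairs, and $|S|\ge2$ if there is any pair. Thus
$$Q(\theta)\le\frac12\sum_{1\le i<j\le n}(\xi_i-\xi_j)^2\,\mathbf 1\{|\xi_i-\xi_j|\le8\Gamma,\ |s_i^\theta-s_j^\theta|\le1\}+4\sum_j\xi_j^2\,\mathbf 1\{|\xi_j|>4\Gamma,\ s_j^\theta>\tau\}.$$
For uncapped indices, the anchor cancels in $s_j^\theta-s_i^\theta$, which traverses $W_{ij}$. The first term therefore integrates to $\frac12\sum U_{ij}$.

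The $j$th summand of the second sum integrates to at most $|\xi_j|\Gamma$. Suppose this summand is not identically zero. Then $R>\tau$ and $4\Gamma<|\xi_j|\le2R=2\tau+2\Gamma$, so $\Gamma<\tau$. The upper endpoint of $W_j$ lies in $(\tau,R]$, and its lower endpoint is below $R-4\Gamma=\tau-3\Gamma$. Hence $W_j$ contains $[\tau-\Gamma,\tau]\subseteq[0,\tau+1]$, which gives $|\xi_j|\Gamma\le T_j$. This proves (13).

**Bounding the terms $T_j$.** Split $|\xi_j|=\ell^-+\ell+\ell^+$ into the lengths of the parts of $W_j$ below $0$, in $[0,\tau+1]$, and above $\tau+1$. Then $T_j=\ell^2+\ell^-\ell+\ell^+\ell$.

The middle part lies in $[0,m_j]$, where $m_j=\min\{\tau+1,R,c_j\}$. By the definition of the caps,
$$e^{m_j}\le e\min\{A^2,M^2/j^2\}.$$
We also use the inequality
$$z\le\tfrac43Z\int_0^ze^{-t/2}dt\qquad(0\le z\le Z,\ Z\ge1),\tag{14}$$
which holds because the integral is at least $\frac34\min\{z,1\}$. The three products are bounded as follows.

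- We have $\ell\le e^{m_j/2}I_{0j}$, so $\ell^2\le e^{m_j}I_{0j}^2$.
- If $\ell^-\ell>0$, then $W_j\supseteq[-\ell^-,\ell]$. Applying (14) on each side of zero gives $\ell^-\ell\le\frac{16}9R(1+m_j)I_{0j}^2$.
- If $\ell^+\ell>0$, then $j\le n$, $\Gamma>1$, $\ell^+\le\Gamma$, and $W_j\supseteq[\tau+1,\tau+1+\ell^+]$. By (14), $\ell^+\le\frac43\Gamma e^{(\tau+1)/2}I_{0j}$. Hence $\ell^+\ell\le\frac43e\Gamma nI_{0j}^2$.

To sum these coefficients, note that
$$\sum_j\min\Big\{A^2,\frac{M^2}{j^2}\Big\}\le\int_0^\infty\min\Big\{A^2,\frac{M^2}{u^2}\Big\}du=2MA,\qquad\sum_j(1+m_j)\le2M+2\log\frac{M^M}{M!}\le4M.$$
By (8), the coefficients of the $I_{0j}^2$ add up to at most
$$2eMA+\tfrac{64}9RM+\tfrac43e\Gamma M^{4/3}\le\Big(\tfrac{8e}3+\tfrac{64}9+\tfrac{4e}3\Big)M\Lambda\le18M\Lambda.\tag{15}$$

**Bounding the terms $U_{ij}$.** These vanish if $\Gamma=0$, so let $\Gamma>0$. Suppose $U_{ij}>0$, and put $z=\min\{|\xi_i-\xi_j|,1\}$.

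The interval $W_{ij}$ has length $|\xi_i-\xi_j|$ and meets $[-1,1]$. It therefore contains a subinterval of $[-2,2]$ of length $z$, which gives $I_{ij}\ge z/e$. Also $|\xi_i-\xi_j|\le\max\{1,8\Gamma\}z$ and $\operatorname{len}(W_{ij}\cap[-1,1])\le2z$. Hence
$$U_{ij}\le2e^2\max\{1,8\Gamma\}I_{ij}^2.$$
There are at most $n^2/2$ pairs, and $A=M^{1/3}$ because $\Gamma>0$. By (8), the coefficients of the $I_{ij}^2$ in $\frac12\sum U_{ij}$ add up to at most
$$\tfrac{e^2}2M^{4/3}\max\{1,8\Gamma\}\le4e^2M\Lambda\le30M\Lambda.\tag{16}$$

Combining (12), (13), (15) and (16) gives $\mathbb ED\le25\,(5\cdot18+30)\,M\Lambda\,\mathcal E_{\mu'}(\hat r)$, as claimed. ∎

### E.4 Fitting the Proposal

Inequality (11) is deterministic, so $\pi'$ and $\hat r$ may be fitted on the same data.

For a finite class $\mathcal P\ni\pi_D$, apply the derivation of (6) to the likelihood of $y^0$ given $x$. The maximum likelihood policy has nonpositive excess loss. Hence $\zeta(\pi')\le2\log(|\mathcal P|/\delta)/N$ with probability at least $1-\delta$.

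In the tabular case, let $N_x$ count the samples with prompt $x$. Let $\pi'(\cdot|x)$ be the empirical law of their first responses, chosen arbitrarily if $N_x=0$. For $N_x\ge1$, the inequality $D_H^2\le\chi^2$ bounds the expected squared Hellinger error at $x$ by $|\mathcal Y|/N_x$. In all cases it is therefore at most $2|\mathcal Y|/(N_x+1)$. Since $\rho(x)\,\mathbb E[(N_x+1)^{-1}]\le1/N$, summing over $x$ gives $\mathbb E\,\zeta(\pi')\le2|\mathcal X||\mathcal Y|/N$.

## F Proof of Theorem 2

**Upper bound.** The estimate $\hat r$ does not depend on $\delta$. Integrating the tail bound of Lemma 2 therefore gives $\mathbb E\,\mathcal E_\mu(\hat r)\lesssim d/N$. Apply (11) with $\pi'=\pi_D$ and $M=\lceil\sqrt{CN/d}\,\rceil$. This gives
$$\mathfrak M\lesssim\sqrt{Cd/N}\int_0^R\min\{e^{t/2},(CN/d)^{1/6}\}\,dt,$$
which is the integral in (5).

**Lower bound.** Let
$$f(t)=\min\big\{1,\ \sqrt{Cde^t/N},\ (C^2d/N)^{1/3}\big\}.$$
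Fix $\gamma\in(0,R]$. Use the family of Section D.1 with $p=f(R-\gamma)/8$, and draw both responses from $\pi^{\rm sym}$. The coverage condition holds by (7).

At a prompt $i\ge1$, the responses $a$ and $b$ meet with probability $2q^2$. One of them meets $o$ with probability at most $4q$. Lemma 1 gives $\mathsf h(R,R-\gamma)\le e^{-(R-\gamma)}$. For $v,v'$ differing in one coordinate, it follows that
$$ND_H^2\le\frac{Np}d\big(4q^2+4qe^{-(R-\gamma)}\big)=\frac Nd\Big(\frac{16p^3}{C^2}+\frac{8p^2e^{-(R-\gamma)}}C\Big)\le\frac1{32}+\frac18<\frac14.$$
Lemma 3 now gives $\mathfrak M\ge V/32$, where $V=\sup_{0<\gamma\le R}\gamma f(R-\gamma)$.

Choose $t_0\in[0,R]$ such that $f$ is proportional to $e^{t/2}$ on $[0,t_0]$ and constant on $[t_0,R]$. Either interval may be a single point. Then
$$\int_0^Rf\le2f(R)+(R-t_0)f(t_0)\le2\sqrt e\,f(R-1)+V\le5V.$$
Thus $\mathfrak M\ge\frac1{160}\int_0^Rf$.

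If $N\ge dC\min\{C,e^R\}$, the truncation at $1$ in $f$ is inactive, which proves (5). Evaluating the integral, with $R\ge1$, gives the two-case form. Otherwise $f(R)=1$, so $V\ge f(R-1)\ge e^{-1/2}$ and $\mathfrak M\gtrsim1$. ∎

## G Proof of Theorem 3

Work on the event of Lemma 2, and put $\epsilon_r=\|\Delta r^\star-\Delta r\|_{L^2(\mu)}$. All reward differences lie in $[-R,R]$. Lemmas 1 and 2 therefore give
$$\frac{e^{-R}}{25}\epsilon_r^2\le\mathcal E_\mu(r)\le2\big(L_{\rm BT}(r)-L_{\rm BT}(r^\star)\big)+\frac{6\iota}N.\tag{17}$$

**Penalized objective.** Let
$$V(\pi)=\inf_{r\in\mathcal R}\Big\{G_r(\pi)+\big(L_{\rm BT}(r)-L_{\rm BT}(r^\star)\big)/\eta\Big\}.$$
The policy $\hat\pi$ maximizes $V+\beta H_w$. Since $r^\star\in\mathcal R$ and $H_w\ge0$,
$$G_{r^\star}(\hat\pi)\ge V(\hat\pi)\ge V(\pi)-\beta H_w(\hat\pi).$$
By (17) and the definition of $C_\mu^\pi$,
$$G_{r^\star}(\pi)-V(\pi)\le\sup_{\epsilon\ge0}\Big\{C_\mu^\pi\epsilon-\frac{e^{-R}\epsilon^2}{50\eta}\Big\}+\frac{3\iota}{\eta N}=\frac{25}2\eta e^R(C_\mu^\pi)^2+\frac{3\iota}{\eta N}.$$
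Since $J(\pi)-J(\hat\pi)=G_{r^\star}(\pi)-G_{r^\star}(\hat\pi)$, substituting $\eta$ proves the first claim.

**Constrained objective.** The right side of (17) is nonnegative for every $r$, so $r^\star\in\widehat{\mathcal R}$. For $r\in\widehat{\mathcal R}$, inequality (17) gives $\epsilon_r^2\le300\,e^R\iota/N$. Therefore
$$G_{r^\star}(\hat\pi)\ge\inf_{r\in\widehat{\mathcal R}}G_r(\hat\pi)\ge\inf_{r\in\widehat{\mathcal R}}G_r(\pi)\ge G_{r^\star}(\pi)-18\,C_\mu^\pi e^{R/2}\sqrt{\iota/N}.\qquad∎$$
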